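# Supervised Summarization Beyond the Middle Segment: The Capacity of Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which ground-truth summaries facility location can reproduce when the data representation is unrestricted. Xu and Elhamifar train an embedding so that the *middle* segment of each key-step of a video becomes its representative. We ask what happens when the annotator marks another position. To answer this, we bound the number of ordered items that can be embedded in $\mathbb R^m$ so that the medoid of every $k$ of them is the $a$-th. There are three regimes. The middle position has infinite capacity. At an interior position at distance $\Delta\ge1$ from the middle, the logarithm of the capacity is of order $\log k+m/\Delta^2$, up to a factor logarithmic in $\Delta$. At the first or last position, the capacity is $\Theta(m+k\log(m+1))$. In particular, an annotator who always picks the best item by a fixed score requires an embedding dimension linear in the number of items. The limits hold for every network that embeds items separately, and for exact facility location as well as its convex relaxation.

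## 1 Introduction

Subset selection replaces a dataset by a few of its points, called representatives. Facility location chooses them so that every point is close to a representative. The problem is NP-hard, and a substantial literature gives conditions under which its convex relaxations recover clusters and their medoids [2, 3, 4, 5]. In that literature the dissimilarities are given.

**Supervised Facility Location.** Xu and Elhamifar [1] instead learn the dissimilarities. They turn three recovery conditions into a loss and train a Euclidean embedding on datasets with known summaries. Zero loss guarantees recovery. This leaves open whether an embedding with zero loss exists, since an item has one embedding but may be a representative in one dataset and not in another.

The experiments in [1] take the middle segment of each key-step as ground truth. Other conventions look equally reasonable. The last segment shows the outcome of a step, and the first shows its starting state. If items are ordered by quality instead of time, then marking the first one means choosing the best. We ask: *does the position of the ground truth affect whether facility location can learn it?*

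**Capacity of a Position.** We show that it does. Suppose that any $k$ of $N$ ordered items may appear together, and that $N$ exceeds a fixed power of $k$. The smallest dimension that reproduces all summaries is as follows.

| Ground truth | Required dimension |
|---|---|
| middle | $1$ |
| interior, at distance $\Delta\ge1$ from the middle | $\Delta^2\log N$, up to a factor $O(\log(\Delta+1))$ |
| first or last | $\Theta(N)$ |

For the first and last positions we determine the capacity up to absolute constants, for all dimensions and dataset sizes. For triples, we also determine the smallest attainable error rate up to logarithmic factors.

**Remark 1** *The closest earlier work concerns ordinal embedding. Bilu and Linial [6] show that almost all orderings of pairwise distances require linear dimension, and Arvanitakis, Chatziafratis and Luo [7] prove accuracy limits for triplet comparisons in insufficient dimension. Those bounds concern generic or worst-case instances. Here the instance is fixed by the annotation rule, and for $k>3$ its constraints compare sums of distances. For the first position and $k=3$, a packing argument as in [6, Corollary 1] gives only an exponential bound on the capacity, whereas ours is linear. Kleindessner and von Luxburg [8] use medoids of triples as data. Alon, Defant, Kravitz and Zhu [9] order points by sums of distances to freely chosen vantage points. In our problem the vantage points are the candidates themselves, and one configuration must serve every subset.*

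**Remark 2** *We know of no earlier study of this capacity. We borrow Alon's rank bound [10], Hardy's inequality [11], the deletion method [12], and the strategy, used in [6], of bounding dimension by combining positive semidefiniteness with a trace inequality.*

**Paper Organization.** Section 2 recalls facility location and its recovery conditions. Section 3 defines capacity and states the main theorem. Section 4 treats error rates and changes to the model, and Section 5 concludes. The supplementary materials contain the proofs.

## 2 Background on Subset Selection

**Facility Location.** A representation maps each item $y_i$ to $x_i=f_\Theta(y_i)\in\mathbb R^m$, giving dissimilarities $d_{ij}=\|x_i-x_j\|_2$. As in [1], we require $d_{ij}>0$ for $i\ne j$. On a dataset with index set $S$, uncapacitated facility location solves

$$\min_{\emptyset\ne R\subseteq S}\ \lambda|R|+\sum_{j\in S}\min_{i\in R}d_{ij}.\tag{1}$$

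Its convex relaxation [2] is

$$\min_{z\ge0}\ \lambda\sum_{i\in S}\|(z_{ij})_{j\in S}\|_p+\sum_{i,j\in S}d_{ij}z_{ij}\quad\text{s.t.}\quad\sum_{i\in S}z_{ij}=1\ \ \forall j.\tag{2}$$

**Recovery Conditions.** A *medoid* of a set $\mathcal G$ is an index $i\in\mathcal G$ minimizing $\sum_{j\in\mathcal G}d_{ij}$. Let $\mathcal G_i$ consist of the points whose nearest ground-truth representative is $i$. By [1, Theorem 1], the ground truth is optimal for (1), and for (2) with $p=\infty$, if every representative $i$ satisfies the following conditions.

1. *Medoid:* $i$ is a medoid of $\mathcal G_i$.
2. *Inter-cluster:* $d_{ij}+\lambda/|\mathcal G_i|<d_{i'j}$ for $j\in\mathcal G_i$ and $i'\notin\mathcal G_i$.
3. *Intra-cluster:* $d_{i'j}\le d_{ij}+\lambda/|\mathcal G_i|$ for $i',j\in\mathcal G_i$.

The loss in [1] is a weighted sum of the violations of these conditions.

## 3 Capacity of Supervised Facility Location

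### 3.1 Problem Setting

A key-step has $N$ possible segments, indexed in order. A recording shows $k\ge3$ of them, depending on its pace and cuts, and the annotator marks the $a$-th segment shown.

Distinct points $x_1,\dots,x_N\in\mathbb R^m$ *realize position $a$* if the $a$-th smallest index of every $k$-subset is a medoid of that subset. The *capacity* $\mathrm{Cap}(m,k,a)$ is the supremum of such $N$. The points are otherwise arbitrary, so upper bounds apply to every network $f_\Theta$.

Reversing the order exchanges $a$ and $k+1-a$, so we assume $a\le(k+1)/2$. We put $g=k-2a$. The distance from the middle is then $\Delta=(g+1)/2$. The letters $c,C$ denote positive absolute constants whose values may change.

### 3.2 Capacity Bounds

**Theorem 1** *For all $m\ge1$ and $k\ge3$, the following hold.*

1. *Middle position: if $g\le0$, then $\mathrm{Cap}(m,k,a)=\infty$.*
2. *Off-center position: if $g\ge1$ and $a\ge2$, then*
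$$c\Big(\log k+\frac m{g^2}\Big)\le\log\mathrm{Cap}(m,k,a)\le C\Big(\log k+\frac{m\log(g+1)}{g^2}\Big).$$
3. *End position:*
$$\tfrac1{16}\big(m+k\log(m+1)\big)\le\mathrm{Cap}(m,k,1)\le C\big(m+k\log(m+1)\big).$$

*For $m\ge2$, the lower bounds can be attained with unique medoids.*

The first part is elementary, because medians on a line are medoids. The second holds because an off-center position forces a large nearly equilateral set among the points or their directions. Its logarithmic gap is the gap between Alon's bound and the random construction of nearly orthogonal vectors.

The third part is the main result. Its lower bound places about $k/(4t)$ items on the $t$-th of $m$ mutually obtuse rays, whose existence follows from Hardy's inequality. Its upper bound shows that no configuration improves on this by more than a constant factor.

Capacity is exactly the threshold for the framework of [1].

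**Corollary 1** *If $N>\mathrm{Cap}(m,k,a)$, every representation in $\mathbb R^m$ fails on some dataset of $k$ segments: the medoid loss is positive, and the ground truth is optimal for neither (1) nor (2), for any $\lambda$ and $p$.*

*If $N\le\mathrm{Cap}(m,k,a)$, take any $\lambda>0$ and any number of key-steps with $N$ segments each. Then one representation in $\mathbb R^m$ satisfies all three recovery conditions on every dataset formed by choosing some key-steps and $k$ segments of each.*

**Remark 3** *Positional rules occur inside every annotation rule. A rule that marks one element of each $k$-subset colors the subsets by the marked position. By Ramsey's theorem, a rule on an infinite sequence of items is positional on an infinite subsequence. If the rule is realizable in finite dimension, Theorem 1 forces that position to be a middle one.*

## 4 Consequences for Learning

**Allowing Errors.** Theorem 1 concerns recovery on all datasets. For triples, we can also quantify how often a representation must fail. Let $\mathrm{err}(N,m)$ be the smallest fraction of triples whose first element is not a medoid, over all choices of $N$ distinct points in $\mathbb R^m$.

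**Theorem 2** *For $N\ge Cm$,*
$$\frac c{m^2}\le\mathrm{err}(N,m)\le\frac{C\log^2(m+1)}{m^2}.$$

**Changing the Model.** The end-position limit depends on both the Euclidean distance and the common opening cost $\lambda$.

With the $\ell_\infty$ distance, take $x_j=j\,v_j$ for distinct $v_j\in\{\pm1\}^m$. Then $d_{ij}=i+j$ for $i\ne j$, so the first item is always the medoid, and $2^m$ items fit.

Alternatively, give each item its own opening cost, like the preferences of affinity propagation [13]. With positive increasing costs and an embedding of sufficiently small diameter, facility location selects exactly the first item, for any $N$. One extra scalar output thus does the work of $\Theta(N)$ Euclidean coordinates.

## 5 Conclusions

Among positional ground truths, only the middle has unbounded capacity in a fixed dimension. For fixed dataset size, the other interior positions have exponential capacity and the ends have linear capacity. Logarithmic gaps remain in Theorem 1(2) and Theorem 2, and our upper-bound constants are large. We make no empirical claims. Restricted families of datasets, and representations that depend on the whole dataset, are outside the scope of these bounds.

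---

# Supplementary Materials

## 1 Proof of Theoretical Results

We use four known facts.

- **Trace bound** [6, Lemma 6]. A nonzero Gram matrix $G$ of vectors in $\mathbb R^m$ satisfies $m\ge(\operatorname{tr}G)^2/\sum_{i,j}G_{ij}^2$.
- **Alon's bound** [10]. If a real $n\times n$ matrix has unit diagonal and off-diagonal entries of magnitude at most $\varepsilon$, where $n^{-1/2}\le\varepsilon<1/2$, then its rank is at least $c\log n/(\varepsilon^2\log(1/\varepsilon))$.
- **Hardy's inequality** [11]. For $w\ge0$, we have $\sum_t(t^{-1}\sum_{s\le t}w_s)^2\le4\sum_tw_t^2$.
- **Hoeffding's inequality.** Independent uniform $v,v'\in\{\pm q^{-1/2}\}^q$ satisfy $\Pr(\langle v,v'\rangle\ge\varepsilon)\le e^{-q\varepsilon^2/2}$.

Write $r_j=\|x_j\|$ and $u_j=x_j/r_j$. For nonzero $x_j,x_l$, projection onto $u_l$ and the inequality $2r_ld_{jl}\le r_l^2+d_{jl}^2$ give

$$-\langle u_j,u_l\rangle\le\frac{d_{jl}-r_l}{r_j}\le-\langle u_j,u_l\rangle+\frac{r_j}{2r_l}.\tag{3}$$

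Within a dataset $S$, the encoding cost of $j$ minus that of $i$ is $\sum_{l\in S\setminus\{i,j\}}(d_{jl}-d_{il})$.

### 1.1 Constructions for Interior Positions

For $a\ge2$ and $g\ge0$, put $h=k-a-1=g+a-1\ge g+1$.

**Lemma 1** *Suppose that unit vectors $u_1,\dots,u_N$ satisfy $g/h<1-\langle u_j,u_l\rangle<(g+1)/h$ for $j\ne l$. For large $\Lambda$, the points $x_j=\Lambda^ju_j$ realize position $a$ with unique medoids.*

*Proof.* Fix a $k$-subset $S$ and let $\Gamma(x)=\sum_{l\in S}\|x-x_l\|$. If $j$ is the $b$-th element of $S$, then by (3), as $\Lambda\to\infty$,

$$\Gamma(x_j)-\Gamma(0)=\Lambda^j(\gamma_b+o(1)),\qquad\gamma_b=b-2-\sum_{l\in S,\ l>j}\langle u_j,u_l\rangle.$$

For $b=a$ the sum has $h+1$ terms, so $\gamma_a<-g-2+(h+1)(g+1)/h\le0$. For $b>a$ it has at most $h$ terms, each less than $(a-1)/h$, so $\gamma_b>0$. For $b<a$, the quantity $\Gamma(x_j)-\Gamma(0)$ has smaller order than for $b=a$. Hence the $a$-th element is the unique medoid. ∎

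Part 1 of Theorem 1 follows by taking $x_j=j$ on a line. The medoid is unique for odd $k$. For even $k$, uniqueness follows from Lemma 1 with $g=0$ and distinct vectors on a short circular arc.

For the lower bound in part 2, let $m\ge2$ and $\varepsilon=1/(2g+1)$. Hoeffding's inequality and a union bound give $\lfloor e^{(m-1)\varepsilon^2/4}\rfloor$ unit vectors $v_j\in\mathbb R^{m-1}$ with $|\langle v_j,v_l\rangle|<\varepsilon$. With $\eta=(2g+1)/(2h)\le1$, the vectors $u_j=(\sqrt{1-\eta},\sqrt\eta\,v_j)$ satisfy Lemma 1. Combining this with the trivial bound $\mathrm{Cap}\ge k-1$, valid also for $m=1$, proves the claim.

### 1.2 Upper Bound for Off-Center Positions

Let $a\ge2$ and $g\ge1$. Let $E$ be the largest size of a set in $\mathbb R^m$ whose largest and smallest pairwise distances have ratio at most $1+8/g$.

**Lemma 2** *We have $\mathrm{Cap}(m,k,a)\le k+64h^4E^2$.*

*Proof.* Take a realization with $N>k$ and translate it so that $x_a=0$. For each of the $N-k$ indices $a<j\le N-h-1$, define

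$$\varphi_{jl}=\frac{d_{jl}-r_l}{r_j}\in[-1,1],\qquad\psi_j=\sum_{i=2}^{a-1}\varphi_{ji},\qquad\text{so that }|\psi_j|\le a-2.$$

Let $T,T'$ be sets of indices after $j$, of sizes $h$ and $h+1$. Then $a$ is a medoid of $\{1,\dots,a,j\}\cup T$, and $j$ is a medoid of $\{2,\dots,a,j\}\cup T'$. Comparing $a$ with $j$ in both sets gives

$$\sum_{l\in T}\varphi_{jl}\ge-\psi_j-1,\qquad\sum_{l\in T'}\varphi_{jl}\le-\psi_j.$$

Hence, apart from at most $2h-1$ exceptional $l>j$, the value $\varphi_{jl}$ lies in $[-(\psi_j+1)/h,\,-\psi_j/(h+1)]$. This interval has length at most $2/h$ and is contained in $[-1+g/h,\,1-g/h]$.

Sort the left endpoints into at most $2h$ bins of width $1/h$, and keep the indices in the fullest bin. Repeatedly select the smallest remaining index and discard its exceptions. This gives a set $I$ with $|I|\ge(N-k)/(4h^2)$ and a number $\beta\ge g/h$ such that

$$\beta\le1+\varphi_{jl}\le\beta+3/h,\qquad r_l\ge r_j/(2h)\qquad(j<l\text{ in }I).\tag{4}$$

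The last inequality follows from $r_j-2r_l\le d_{jl}-r_l\le(1-1/h)r_j$.

Partition the radii into consecutive shells $[\rho,(1+\frac1{4h})\rho)$. For $j<l$ in $I$ in one shell, $d_{jl}/\rho=(\varphi_{jl}r_j+r_l)/\rho$ is within $1/(2h)$ of $1+\varphi_{jl}$. By (4), these distances have ratio at most $1+4/(g-\frac12)\le1+8/g$. So each shell contains at most $E$ points of $I$.

Choose a point of $I$ from every $16h^2$-th occupied shell. The chosen radii differ by factors of at least $4h$, so by (4) they increase with the index. By (3), $\frac12\|u_j-u_l\|^2$ is within $1/(8h)$ of $1+\varphi_{jl}$. The chosen directions therefore have distance ratio at most $1+8/g$. Thus at most $16h^2E$ shells are occupied, and $|I|\le16h^2E^2$. ∎

If $g\le32$, comparing volumes gives $E\le19^m$. If $g>32$, take an extremal set with diameter $D$. The matrix $(1-d_{ij}^2/D^2)$ has rank at most $m+2$, unit diagonal, and off-diagonal entries in $[0,16/g]$. By Alon's bound, either $E<g^2$ or $\log E\le Cm\log g/g^2$. Together with Lemma 2, this completes part 2.

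### 1.3 Construction for the End Position

Hardy's inequality and Cauchy–Schwarz give

$$\sum_{s,t}\frac{|w_sw_t|}{\max(s,t)}\le2\sum_t|w_t|\,\frac1t\sum_{s\le t}|w_s|\le4\|w\|^2.$$

So the $m\times m$ matrix with unit diagonal and off-diagonal entries $-1/(4\max(s,t))$ is positive semidefinite. It is the Gram matrix of unit vectors $v_1,\dots,v_m\in\mathbb R^m$.

On the ray through $v_t$, place $b_t=\lceil(k-2)/(4t+1)\rceil$ points with distinct norms in $[\varepsilon^t,2\varepsilon^t]$. Order all points by increasing norm, and let $\varepsilon\to0$.

Let $i$ be the first element of a $k$-subset $S$. Let $j\in S\setminus\{i\}$ lie on ray $t$, and put $\varrho=r_j-r_i>0$. We bound $d_{jl}-d_{il}$ for each of the other $k-2$ elements $l$.

- If $l$ lies on ray $t$, it is at least $-d_{ij}=-(1+o(1))\varrho$. There are at most $b_t-1$ such $l$.
- If $l$ lies on a ray $s<t$, it is at least $(\frac1{4t}-o(1))\varrho$. Indeed, $r\mapsto\|rv_t-x_l\|$ is convex with derivative $1/(4t)$ at zero, and $x_i$ either lies on ray $t$ or has norm $o(\varrho)$.
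- If $l$ lies on a ray $s>t$, then $r_i,r_l=o(\varrho)$, and it equals $(1+o(1))\varrho$.

The sum is at least

$$\frac{\varrho}{4t}\big(k-2-(4t+1)(b_t-1)-o(1)\big)>0.$$

So $i$ is the unique medoid. Finally, $\sum_tb_t\ge\max\{m,\,k\log(m+1)/15\}$, which gives the lower bound in part 3.

### 1.4 Upper Bound for the End Position

Let $x_1,\dots,x_N$ realize position 1. Translate so that $x_1=0$, and put $\kappa=k-2$ and $W=\{2,\dots,N-2\kappa\}$. It suffices to prove

$$|W|\le C\big(m+\kappa\log(m+1)\big).\tag{5}$$

For $k=3$, the distances $d_{1l},\dots,d_{l-1,l}$ are nondecreasing. For larger $k$ they may decrease, within a budget defined below. We show that $O(\kappa\log(m+1))$ points account for the large budgets, and that the remaining points yield vectors whose Gram matrix has large rank.

**Budgets.** For $i<N-2\kappa$ and $l>i+1$, put $\delta_i(l)=d_{i+1,l}-d_{il}$. Any $\kappa$ of these numbers have nonnegative sum, since $i$ is a medoid of the corresponding dataset containing $i$ and $i+1$. Let $\theta_i$ be the $\kappa$-th smallest. Then $\theta_i\ge0$ and $\sum_l(\theta_i-\delta_i(l))_+\le\kappa\theta_i$. Consequently, for every set $T$ of indices after $i+1$,

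$$\sum_{l\in T}\delta_i(l)\ge(|T|-\kappa)\theta_i,\qquad\sum_l(-\delta_i(l))_+\le\kappa\theta_i.$$

For $j\in W$, define

$$B_j=\kappa\sum_{i<j}\theta_i,\qquad\pi_j=B_j/r_j,\qquad D_j(l)=\sum_{i<\min(j,\,l-1)}(-\delta_i(l))_+.$$

Both $B_j$ and $D_j(l)$ are nondecreasing in $j$. Summing over $i<j$ gives, for every set $T$ of indices after $j$,

$$\sum_{l\in T}(d_{jl}-r_l)\ge(|T|/\kappa-1)B_j,\qquad\sum_lD_j(l)\le B_j.\tag{6}$$

Taking $|T|=2\kappa$ and using $d_{jl}-r_l\le r_j$ shows that $\pi_j\le2\kappa$. For $i\le j<l$, telescoping gives

$$d_{jl}\ge d_{il}-D_j(l),\qquad\sum_{i'<j}|\delta_{i'}(l)|=d_{jl}-r_l+2D_j(l).\tag{7}$$

Put $\sigma_{jl}=\min(1,r_j/r_l)$. For $j<l$,

$$\langle u_j,u_l\rangle\le2\sigma_{jl}-\frac{d_{jl}-r_l}{r_j}\le2\sigma_{jl}+\frac{D_j(l)}{r_j}.\tag{8}$$

The first inequality follows from (3) if $r_j\le r_l$, and from the triangle inequality otherwise. The second is (7) with $i=1$.

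For $J\subseteq W$, let

$$P(J)=\sum_{j\in J}\pi_j,\qquad Q(J)=\#\{(j,l)\in J^2:\ j\le l,\ r_l\le2r_j\}.$$

**Lemma 3** *If $Q(J')\le64P(J')$ for every initial segment $J'$ of $J$, then $|J|\le C\kappa\log(m+1)$.*

*Proof.* Let $J_n$ consist of the first $n$ elements of $J$, and put $P_n=P(J_n)$. Sums over $j,l$ in this proof range over $J_n$.

We first show that $\sum_{j\le l}\sigma_{jl}\le5Q(J_n)$. Pairs with $r_l\le2r_j$ contribute at most $Q(J_n)$. Let $w_\alpha$ count the radii in $[2^\alpha,2^{\alpha+1})$. The other pairs contribute at most

$$\sum_{\alpha<\beta}2^{\alpha+1-\beta}w_\alpha w_\beta\le2\sum_\alpha w_\alpha^2\le4Q(J_n).$$

Hence $n+4\sum_{j<l}\sigma_{jl}\le20Q(J_n)\le1280P_n$.

Let $\nu_j$ count the elements of $J_n$ after $j$. By (8) and (6),

$$0\le\Big\|\sum_ju_j\Big\|^2\le1280P_n-2\sum_j(\nu_j/\kappa-1)\pi_j.$$

With $H=1282\kappa$, this says that $\sum_j\nu_j\pi_j\le HP_n/2$. Every $j\in J_{n-H}$ has $\nu_j\ge H$, so

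$$P_n\ge2P_{n-H}\qquad(n>H).\tag{9}$$

Again by (8) and (6), the positive entries of the Gram matrix of the $u_j$ sum to at most $1282P_n$. The sum of all its entries is nonnegative, so their absolute values sum to at most $2HP_n/\kappa$. The entries have magnitude at most one, and the trace bound gives $n^2/m\le2HP_n/\kappa$. In particular, $P_H\ge H\kappa/(2m)$ when $|J|\ge H$.

If $|J|\ge tH$ for an integer $t\ge1$, then (9) and $\pi_j\le2\kappa$ give

$$2^{t-1}\frac{H\kappa}{2m}\le P_{tH}\le2\kappa tH.$$

Thus $2^t\le8mt$, and $t\le C\log(m+1)$. ∎

Call a subset of $W$ *layered* if it is a union of blocks $I_1,I_2,\dots$, each preceding the next in index order, with numbers $\rho_s$ such that

$$\rho_s\le r_j<2\rho_s\quad(j\in I_s),\qquad\rho_{s+1}\ge2\rho_s.$$

**Lemma 4** *Five layered sets cover all but $C\kappa\log(m+1)$ elements of $W$.*

*Proof.* Call $j\in W$ *inner* if $r_i\ge8r_j$ for some $i<j$. Let $q_j$ count the $l\in W$ with $l>j$ and $r_l\le2r_j$.

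For inner $j$, each such $l$ has $d_{il}\ge6r_j$ and $d_{jl}\le3r_j$. By (7), $D_j(l)\ge3r_j$, so (6) gives $\pi_j\ge3q_j$. Since $Q(J')\le\sum_{j\in J'}(1+q_j)$, Lemma 3 applies to the set of inner points with $q_j\ge1$.

The points with $q_j=0$ form a layered set with singleton blocks. Sort the non-inner points into shells $[2^\alpha,2^{\alpha+1})$, and split them by $\alpha\bmod4$. Within a class, radii in different shells differ by a factor greater than 8, so the larger radius has the later index. Each of the four classes is therefore layered. ∎

The next lemma completes the proof of (5), and hence of Theorem 1.

**Lemma 5** *Every layered set has at most $C(m+\kappa\log(m+1))$ elements.*

*Proof.* Let $n_s=\lceil|I_s|/2\rceil$. Let $F_s$ and $K_s$ be the first and last $n_s$ elements of $I_s$. With $j_s=\max F_s$, define

$$\tau_s=B_{j_s}/\rho_s,\qquad U_{sl}=D_{j_s}(l)/\rho_s.$$

Then

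$$\sum_lU_{sl}\le\tau_s,\qquad\pi_j\ge\tau_s/2\quad(j\in K_s).\tag{10}$$

A pair counted by $Q$ lies in one block or in two adjacent blocks. So a set $J'$ with $w_s$ elements in block $s$ satisfies

$$Q(J')\le2\sum_sw_s^2.\tag{11}$$

*Step 1: Remove blocks with large budgets.* Let $J$ be the union of the $K_s$ with $\tau_s>n_s/16$. By (10), every subset $J'$ of $J$ has $P(J')\ge\sum_sw_s^2/32$. By (11) and Lemma 3, these blocks contain $O(\kappa\log(m+1))$ points in total. Discard them and renumber the rest. Now $\tau_s\le n_s/16$ for all $s$, and it remains to bound $n=\sum_sn_s$.

*Step 2: Remove points on which budgets concentrate.* For $l\in F_t$, put

$$c_l=\sum_{s<t}\lfloor\tau_s\rfloor U_{sl},$$

and call $l$ *crowded* if $c_l>n_t$. Mark $\lfloor\tau_s\rfloor$ points in each $K_s$. Let $J$ consist of all marked or crowded points.

Consider an initial segment $J'$ ending in block $t$, with $\mu_s$ marked and $b_s$ crowded points in block $s$. By (10),

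$$\sum_s\mu_s^2\le\sum_s\mu_s\tau_s\le2P(J').$$

Since $\mu_s=\lfloor\tau_s\rfloor$ for $s<t$, we also have

$$\sum_sb_s^2\le\sum_sb_sn_s\le\sum_{\text{crowded }l\in J'}c_l\le\sum_{s<t}\lfloor\tau_s\rfloor\tau_s\le2P(J').$$

Thus (11) gives $Q(J')\le16P(J')$. By Lemma 3, there are $O(\kappa\log(m+1))$ crowded points. If they number at least $n/8$, we are done, so assume otherwise.

Call $l\in\bigcup_tF_t$ *good* if it is not crowded and $\sum_sU_{sl}\le1/2$. By (10), at most $2\sum_s\tau_s\le n/8$ points fail the second requirement. So at least $3n/4$ points are good. Let $G_s$ be the set of good points in $F_s$.

*Step 3: A Bessel inequality.* We claim that

$$\sum_s\frac1{n_s}\sum_{j\in G_s}\langle u_j,z\rangle^2\le24\|z\|^2\qquad(z\in\mathbb R^m).\tag{12}$$

Take nonnegative coefficients $\alpha_j$ on the good points, and put $A_s=n_s^{-1/2}\sum_{j\in G_s}\alpha_j$. Then $\sum_sA_s^2\le\|\alpha\|^2$. For $j\in G_s$ and $l\in G_t$ with $s<t$, (8) gives $\langle u_j,u_l\rangle\le4\cdot2^{s-t}+U_{sl}$. Therefore

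$$\Big\|\sum_s\sum_{j\in G_s}\frac{\alpha_ju_j}{\sqrt{n_s}}\Big\|^2\le9\|\alpha\|^2+2\sum_t\sum_{l\in G_t}\alpha_l\,\xi_l,\qquad\xi_l=\frac1{\sqrt{n_t}}\sum_{s<t}A_sU_{sl}.$$

For $l\in G_t$ we have $\sum_{s<t}(\lfloor\tau_s\rfloor+1)U_{sl}\le n_t+\frac12\le2n_t$. Cauchy–Schwarz then gives

$$\xi_l^2\le2\sum_s\frac{A_s^2U_{sl}}{\lfloor\tau_s\rfloor+1}.$$

Summing over $l$ and using (10) yields $\|\xi\|^2\le2\|\alpha\|^2$. The squared norm above is thus at most $12\|\alpha\|^2$. Splitting a signed $\alpha$ into its positive and negative parts gives the bound $24\|\alpha\|^2$. A linear map and its transpose have the same norm, which proves (12).

*Step 4: Extract vectors with a Gram matrix of large rank.* Call block $s$ *dense* if $|G_s|\ge n_s/2$. The dense blocks contain at least $n/4$ good points. Summing (12) over an orthonormal basis shows that there are at most $48m$ dense blocks.

In each dense block, group the first $2\lfloor|G_s|/4\rfloor$ good points into consecutive pairs. Call the remaining good points *witnesses*. There are at least $n_s/4$ witnesses, and they follow all pairs of their block. The total number $Z$ of pairs satisfies

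$$Z\ge n/16-48m.\tag{13}$$

To a pair $i<j$ in block $s$, associate the vector $e=(x_j-x_i)/\rho_s$. By (7) and the goodness of $j$, we have $d_{ij}\ge r_j-D_i(j)\ge\rho_s/2$. Hence $1/2\le\|e\|\le4$.

For $l\in G_t$ and $s\le t$, let

$$V_s(l)=\frac1{\rho_s}\sum_{\substack{\text{pairs }i<j\text{ in block }s\\ j<l}}|d_{jl}-d_{il}|.$$

The pairs occupy disjoint index intervals, so the variation identity in (7) bounds this sum. For $s=t$, applying it at the last endpoint in the sum gives $V_t(l)\le2+2U_{tl}\le3$. For dense $s<t$, applying it at any witness $j$ of block $s$ and using the first inequality of (8) gives

$$V_s(l)\le\frac{d_{jl}-r_l}{\rho_s}+2U_{sl}\le2|\langle u_j,u_l\rangle|+8\cdot2^{s-t}+2U_{sl}.$$

Square this, average over the witnesses, and sum over $s$. The three terms are controlled, respectively, by (12), by a geometric series, and by $\sum_sU_{sl}\le1/2$. We obtain

$$\sum_{s\le t}V_s(l)^2\le C.\tag{14}$$

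Let $e'$ come from a pair $l<l'$ in block $t$, and let $e$ come from an earlier pair $i<j$ in block $s$. We have

$$2\langle x_j-x_i,\,x_{l'}-x_l\rangle=(d_{jl}^2-d_{il}^2)-(d_{jl'}^2-d_{il'}^2).$$

All four distances are at most $4\rho_t$, so

$$|\langle e,e'\rangle|\le\frac4{\rho_s}\big(|d_{jl}-d_{il}|+|d_{jl'}-d_{il'}|\big).$$

By (14),

$$\sum_{e\text{ before }e'}\langle e,e'\rangle^2\le32\sum_{s\le t}\big(V_s(l)^2+V_s(l')^2\big)\le C.$$

The Gram matrix of the $Z$ vectors therefore has trace at least $Z/4$, and the squares of its entries sum to at most $CZ$. The trace bound gives $Z\le Cm$, and (13) gives $n\le Cm$. ∎

### 1.5 Proof of Corollary 1

If $N>\mathrm{Cap}(m,k,a)$, some $k$-subset has a ground-truth representative that is not a medoid, so its medoid loss is positive. Replacing that representative by a medoid lowers the encoding cost and leaves the penalty in (1) or (2) unchanged.

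Conversely, scale a realization to have diameter at most $\lambda/k$. Give each key-step a translated copy, with different copies more than $2\lambda/k$ apart. The clusters are then the key-steps, each has size $k$, and all three conditions hold. ∎

### 1.6 Proof of Theorem 2

For the lower bound, put $n=2\,\mathrm{Cap}(m,3,1)\le Cm$. Every $n$-subset contains at least $n/2$ wrong triples. Otherwise, deleting one point from each would leave a realization larger than the capacity. Averaging over $n$-subsets gives

$$\mathrm{err}(N,m)\ge\frac{n/2}{\binom n3}\ge\frac3{n^2}.$$

For the upper bound, put $q=\lceil64\log(m+1)\rceil$ and $L=\lfloor m/q\rfloor$. The claim is trivial if $L=0$. Otherwise, split the items into $L$ consecutive groups of nearly equal size, and give each group its own $q$ coordinates. In group $s$, use independent random sign directions and strictly increasing norms in $[4^s,1.1\cdot4^s]$.

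For $i<j<l$, the point $i$ is the unique medoid exactly when $d_{jl}>\max(d_{ij},d_{il})$. There are three cases.

- If $j$ and $l$ lie in different groups, then $d_{jl}^2=r_j^2+r_l^2>d_{il}^2$ and $d_{jl}>r_l>r_i+r_j\ge d_{ij}$. The triple is correct.
- If $j,l$ lie in group $s$ and $i$ lies in an earlier group, then $d_{ij}^2,d_{il}^2<1.3\cdot16^s$. Moreover, $d_{jl}^2\ge1.5\cdot16^s$ unless $\langle u_j,u_l\rangle>1/4$. That event has probability at most $e^{-q/32}\le(m+1)^{-2}$.
- Triples within one group form an $O(L^{-2})$ fraction of all triples.

The expected fraction of wrong triples is therefore $O(\log^2(m+1)/m^2)$, and some choice of directions attains this bound. ∎
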